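# The exact cost of recovering weak signals in high dimensional linear regression by random perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** When some coefficients fall below the Beta-min threshold, repeated random perturbation can still generate a model space that includes the true model. We determine the exponent of the number of perturbations required. With $p$ features, of which $q$ are informative, the bound of Zhang (2017) for the Perturbed LASSO charges a factor of at least $p^{32q^{5/2}}$ for each small coefficient. We propose Perturbed Ranking (PRA). Under the same restricted eigenvalue condition, with constant $\kappa$, it lowers the charge for each of $k$ weak coefficients $\beta_j$ to
$$p^{o(1)}\max\{1,\ (p/k)\exp(-\kappa^2n\beta_j^2/2\sigma^2)\}.$$
No procedure does better over this class of designs. If the largest sparse eigenvalue is also bounded, PRA takes polynomial time per perturbation and comes arbitrarily close to the minimax exponent of each individual design. We compute that exponent for autoregressive designs.

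**MSC 2010 subject classifications:** Primary 62J07; secondary 62C20.

**Keywords and phrases:** Beta-min condition, inclusion accuracy, minimax lower bound, random perturbation, restricted eigenvalue, weak signal.

**Contents:** 1. Introduction. 2. Model setting. 3. Proposed method. 4. Examples. 5. Discussion. Appendix A: Proof. References.

## 1. Introduction

Exact feature selection requires conditions on both the design and the signal. The LASSO needs the Irrepresentable condition [18], which nonconvex penalties replace by eigenvalue conditions [14, 16]. A Beta-min condition, however, is unavoidable for any method that reports a single model [5, 9]. Below that threshold one can ask for a collection of models that includes the true one. The question then is how large the collection must be and how much computation it takes.

Earlier work follows two lines. The first generates models at random. Zhang [17] introduced the Perturbed LASSO (PLA), which repeatedly adds noise to the design, and bounded its inclusion probability in terms of the number of perturbations. The repro samples method [13] has a guarantee of the same form without eigenvalue conditions. Nouraie, Zhu and Muller [10] show that design noise acts on average as a ridge penalty and study when it restores exact selection. Spike-and-slab samplers [8] also generate models, with guarantees on their distance from a posterior distribution. The second line changes the target, to confidence sets of models [19] or to the Hamming error for rare and weak signals [7]. To our knowledge, none of these works determines the exponent of the number of models needed.

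We find this exponent and attain it with a new procedure, Perturbed Ranking (PRA). Theorem 1 gives an inclusion bound under the design condition of [17], and Theorem 2 gives a converse for all procedures. The two match over the class of designs with a given restricted eigenvalue, including the leading constants. Under a mild further condition, the total computing time has the same exponent.

Theorem 3 goes beyond the worst case. For every design with bounded sparse eigenvalues, however large their ratio, a polynomial-time perturbation is nearly as efficient as the best procedure for that design. This holds even if the competing procedure has unlimited computation and is told the strong features and the sizes of the weak coefficients.

Section 2 fixes the notation, and Section 3 presents PRA and the theorems. Section 4 evaluates the exponent in two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

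## 2. Model setting

We observe a linear model with $n$ observations, $p\ge3$ deterministic features of squared norm $n$, coefficient vector $\beta^0$, and independent $N(0,\sigma^2)$ errors. As in the theory of [17], $\sigma$ is known. Dividing the response by $\sigma$ and the design by $\sqrt n$ gives
$$y=X\theta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \theta=\sqrt n\,\beta^0/\sigma, \tag{2.1}$$
where the columns $X_j$ have unit norm. The true model is $S=\operatorname{supp}(\theta)$, of size $q\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $v_B$ for $v$ with its entries outside $B$ set to zero, and $\Phi^c$ for the standard normal upper tail.

For some $c\ge2$ we assume that the restricted eigenvalue constant
$$\kappa=\kappa(S,c)=\min\big\{\|Xv\|/\|v\|:\ v\ne0,\ \|v_{S^c}\|_1\le c\|v_S\|_1\big\} \tag{2.2}$$
is positive. This is equation (16) of [3], where the LASSO is analysed with $c=3$, and it is the constant used in [17]. Note that $\kappa\le1$.

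Put $\ell=\log p$. For a level $t\ge256$, define the *strong* and *weak* sets
$$T=\{j:|\theta_j|>t\sqrt\ell\},\qquad A=S\setminus T.$$
Let $k\in\{1,\dots,q\}$ satisfy
$$\#\{j\in S:\ |\theta_j|\le2t\sqrt\ell\}\le k. \tag{2.3}$$
The choice $k=q$ is always valid, so (2.3) does not restrict the signal. With $L=\log(p/k)$, our results involve the exponent
$$\mathcal E(a)=\sum_{j\in A}\big(L-a^2\theta_j^2/2\big)_+ . \tag{2.4}$$
For an accuracy $\delta\in(0,1)$ and an error level $\alpha\in(0,1)$, set
$$x=k+\log(1/\alpha),\qquad R=\delta k\ell+k\log(t\ell)+x/\delta^2. \tag{2.5}$$
The remainder $R$ is $o(k\log p)$ if $\delta,\alpha\to0$ and $t\to\infty$ slowly as $p\to\infty$. The letter $C_0$ denotes an absolute constant that may change from line to line.

## 3. Proposed method

### 3.1. The cost of weak signals under existing guarantees

Let $\eta=4\sqrt{2q\ell}/\kappa$. For a perturbation size $\tau\ge\sqrt8q^{3/4}$, Theorem 1 of [17] states that $H$ perturbations of PLA include $S$ with probability at least
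$$1-\Big\{\Big(1-\prod_{j\in S}p_j\Big)^H+C_0\Phi^c(\sqrt{2\ell})\Big\},\qquad p_j=\Phi^c\big(\tau(\eta-|\theta_j|)\big). \tag{3.1}$$
If $|\theta_j|\le\eta/2$, then
$$p_j\le e^{-\tau^2\eta^2/8}\le p^{-32q^{5/2}/\kappa^2}.$$
With one such coefficient, (3.1) therefore asks for more perturbations than there are models of size $q$. In Theorem 1 of [13], the guaranteed success probability per draw is exponentially small in $n$, and each draw solves an $L_0$-penalized problem.

### 3.2. The algorithm: Perturbed Ranking (PRA)

PRA perturbs rankings computed from the data. Rank a family of $M$ objects from best to worst, multiply each rank by an independent standard exponential variable, and return the object with the smallest product. We call this a *perturbed choice*; it is a form of perturb-and-MAP sampling [11]. The object of rank $r$ is returned with probability proportional to $1/r$, and hence with probability at least
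$$\{r(1+\log M)\}^{-1}. \tag{3.2}$$

The procedure has inputs $k,t,\delta,\alpha,H$ and two steps.

1. ***Pilot.*** Run the multi-stage convex relaxation of [16]. Starting from $U_0=\emptyset$, compute for $i=1,\dots,I=\lceil\ell\rceil+1$
$$\hat\theta^{(i)}\in\arg\min_b\ \|y-Xb\|^2+8\sqrt\ell\sum_{j\notin U_{i-1}}|b_j|,$$
$$U_i=\{j:|\hat\theta_j^{(i)}|>\tfrac32t\sqrt\ell\},\qquad V_i=\{j:\tfrac12t\sqrt\ell<|\hat\theta^{(i)}_j|\le\tfrac32t\sqrt\ell\}.$$

2. ***Inclusion.*** Repeat the following $H$ times independently. The resulting models form $\widehat{\mathcal M}^H$.
   - Choose $i\in\{1,I\}$ and add a random subset of $V_i$ to $U_i$. Choose $d\in\{0,\dots,k\}$ and reverse the membership of $d$ random features. Call the result $\hat T$.
   - Project $y$ and the columns outside $\hat T$ onto the orthogonal complement of the columns in $\hat T$, obtaining $(\tilde y,\tilde X)$.
   - Draw $\hat A\subset\hat T^c$ by one of the three rules below, and record $\hat T\cup\hat A$.

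Random choices are uniform unless stated otherwise, and an impossible choice returns the empty set. In the rules, vectors are indexed by $\hat T^c$, and $\Gamma=\{g\in\mathbb Z+\frac12:|g|\le t\sqrt\ell+1\}$.

**Exhaustive rule.** Choose $s\in\{0,\dots,k\}$ and draw $s$ values from $\Gamma$ with replacement. Consider all vectors $b$ whose nonzero entries are these values in some arrangement, and rank them by increasing $\|\tilde y-\tilde Xb\|$. Return the support of a perturbed choice.

**Block rule.** Put $m=\lceil\delta k\rceil$, $\mu=\delta\sqrt m/(tk)$ and $\zeta=\delta\sqrt{m\ell}+\sqrt{2x}$. For each vector $a$ with entries in $\{0,\pm1\}$ and $1\le\|a\|_0\le m$, let
$$u_a=\arg\min\Big\{\|u\|:\ \Big\|\tilde X'u-\frac a{\|a\|}\Big\|_\infty\le\mu\Big\},\qquad z_a=\frac{u_a'\tilde y}{\max(1,\|u_a\|)},$$
with $u_a=0$ if the program is infeasible. These are debiasing directions of the kind used in [4, 6, 15]. Rank the vectors with $\|a\|_0=m$ by decreasing
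$$\psi(a)=\min_{\emptyset\ne B\subset\operatorname{supp}(a)}\frac{z_{a_B}+\zeta}{\sqrt{|B|}}.$$
Choose $s\in\{0,\dots,k\}$. Return the union of the supports of $\lfloor s/m\rfloor$ independent perturbed choices and of $s-m\lfloor s/m\rfloor$ random features.

**Graph rule.** Put $G=\tilde X'\tilde X$, and join $i\ne j$ when $|G_{ij}|>\delta^3/(8t^2)$. Screening small connected sets of such a graph is the idea of graphlet screening [7].

A *pattern* is a vector $a\ne0$ with nonzero entries in $\Gamma$ whose support is connected and has at most $1/\delta$ elements. Its *type* consists of the multiset of its nonzero magnitudes and the integer part of $\|\tilde Xa\|$. Draw a *probe* $v$ by choosing $\|v\|_0\in\{0,\dots,k\}$, then a support, then values in $\Gamma$. Define
$$W_a=\exp\big(a'\tilde X'\tilde y-\|\tilde Xa\|^2/2\big),\qquad \chi_j=(Gv)_j^2+\sum_iG_{ji}^2v_i^2 .$$
Choose $N\in\{0,\dots,k\}$ and return the union of $N$ independent pieces. A fair coin decides how each piece is generated:

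- (a) Choose a type that occurs, rank its patterns by decreasing $W_a$, and take the support of a perturbed choice.
- (b) Rank the features by decreasing $\chi_j$, start a simple random walk at a perturbed choice, and take the set visited. The walk stops before each step with probability $1/2$. It also stops after $2k$ steps or at an isolated vertex.

### 3.3. Theory

Our first result has the same form as (3.1).

**Theorem 1.** *Suppose $t\ge256\,\kappa^{-3}\delta^{-1/2}$, and let*
$$\pi_j=\min\Big\{1,\ \frac kp\exp\Big(\frac{\kappa^2n(\beta_j^0)^2}{2\sigma^2}\Big)\Big\},\qquad\text{so that}\quad\prod_{j\in S}\pi_j=e^{-\mathcal E(\kappa)}.$$
*With the Exhaustive rule,*
$$\Pr(S\in\widehat{\mathcal M}^H)\ge1-\Big\{\Big(1-e^{-C_0R}\prod_{j\in S}\pi_j\Big)^H+\alpha+\frac1p\Big\}. \tag{3.3}$$
*The same bound holds with the Block rule if*
$$4t^2k\le\delta^3\kappa^2c^2q. \tag{3.4}$$
*The Block rule solves at most $(2p)^{1+\delta k}$ convex quadratic programs per perturbation.*

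For the converse, let $\nu\le1$ be the radius of the smallest Euclidean ball containing the columns of $X$.

**Theorem 2.** *Let $X$ be any design with unit columns, and let $q\le p/2$. For every possibly randomized procedure that reports a collection $\mathcal L$ of at most $H$ models, there is a signed permutation $b$ of $\theta$, equal to $\theta$ on $T$, such that*
$${\Pr}_b\big(\operatorname{supp}(b)\in\mathcal L\big)\le\alpha+He^{-\mathcal E(\nu)+C_0R}. \tag{3.5}$$

A particular design may have $\kappa<\nu$, which leaves a gap between these bounds. The next theorem closes it when the largest sparse eigenvalue is bounded.

Let $\Theta$ consist of all vectors that satisfy (2.3), have strong set $T$, and have the same multiset of weak magnitudes as $\theta$. Let $H^*$ be the smallest $H$ for which some procedure reporting at most $H$ models has inclusion probability at least $1/2$ throughout $\Theta$. This is the minimax size for the given matrix $X$.

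**Theorem 3.** *Fix $\delta,\alpha,t$ and $\phi\ge1$, and put $K=\lfloor64\phi^2t^4\delta^{-6}\rfloor+1$. Suppose $t\ge256\,\kappa^{-3}\delta^{-1/2}$ and*
$$\|Xv\|^2\le\phi\|v\|^2\quad\text{whenever }\|v\|_0\le Kk. \tag{3.6}$$
*With the Graph rule, each perturbation takes time polynomial in $n$ and $p$, and for $p\ge p_0(\delta,\alpha,t,\phi)$,*
$$\Pr(S\in\widehat{\mathcal M}^H)\ge1-\Big\{\Big(1-\frac{p^{-11\delta k}}{H^*}\Big)^H+\alpha\Big\}. \tag{3.7}$$
*The bound also holds with $\log H^*$ replaced by*
$$\max_{\mathcal P}\sum_{C\in\mathcal P}\big(L-\|\tilde X\theta_C\|^2/2\big)_+\ \le\ \mathcal E(\kappa), \tag{3.8}$$
*where $\mathcal P$ ranges over the partitions of $A$ and $\tilde X$ is formed with $\hat T=T$.*

The theorems have the following consequences.

1. We always have $\pi_j\ge k/p$, whereas $p_j\le p^{-32q^{5/2}}$ for every coefficient below $\eta/2$. Also, $\pi_j=1$ once $|\theta_j|\ge\sqrt{2L}/\kappa$. This level is smaller than $\eta$ by a factor of at least $4\sqrt q$.
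2. For $\kappa$ bounded away from zero, (3.4) can be met with $R=o(k\ell)$ if either $k=o(q)$ or $c\to\infty$. The total running time is then $e^{\mathcal E(\kappa)+o(k\ell)}$ times a polynomial in $n$ and $p$.
3. Theorem 2 applies to PLA, repro samples, posterior sampling and confidence sets of models. With $H=1$, it shows that no information criterion can reliably pick the true model when $\mathcal E(\nu)\gg R$. For this reason we study inclusion only.
4. If the condition on $\kappa$ holds for all supports of size $q$, then (3.7) holds throughout $\Theta$. The Graph rule is then minimax for the given design, up to a factor of order $p^{11\delta k}$ with $\delta$ arbitrarily small.

## 4. Examples

We first show that the exponent in Theorem 1 is the best possible in terms of the restricted eigenvalue. All limits are taken as $p\to\infty$.

**Corollary 1.** *Fix $\kappa_*\in(0,1]$. Suppose that all but at most $k$ of the nonzero coefficients satisfy $|\theta_j|/\sqrt\ell\to\infty$ uniformly, which is no restriction when $k=q$. Put*
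$$\mathcal E_*=\sum_{j\in S}\Big(\log\frac pk-\frac{\kappa_*^2n(\beta_j^0)^2}{2\sigma^2}\Big)_+ .$$

*(i) If $\kappa(S,3)\ge\kappa_*-o(1)$, then PRA includes $S$ with probability tending to one for some $H$ with $\log H=\mathcal E_*+o(k\ell)$.*

*(ii) If $q\log p=o(n)$ and $q\le p/2$, there are designs with $\kappa(S',c)\ge\kappa_*-o(1)$, for all $|S'|=q$ and some $c\to\infty$, that have the following property. Any procedure with inclusion probability at least $1/2$ at all signed permutations of $\theta$ needs $\log H\ge\mathcal E_*-o(k\ell)$.*

The second example is the autoregressive covariance $\Sigma=(\rho^{|i-j|})$ used in the simulations of [17]. Assume that, for each fixed $K$,
$$\|Xv\|^2=(1+o(1))\,v'\Sigma v\quad\text{uniformly over }\|v\|_0\le Kq. \tag{4.1}$$
By standard singular value bounds, a normalized design with independent $N(0,\Sigma)$ rows satisfies (4.1) in probability when $q\log p=o(n)$.

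**Corollary 2.** *Fix $\rho\in[0,1)$, $r>0$ and $a<1$. Assume (4.1), let $k=q\le p^a$ be even, and let $|\theta_j|=\sqrt{2r\log(p/q)}$ on $S$. Take $t\ge\sqrt{2r}$, so that $\Theta$ consists of the signed permutations of $\theta$. Then*
$$\frac{\log H^*}{q\log(p/q)}\to\max\Big\{1-r,\ \frac12-(1-\rho)r,\ 0\Big\}, \tag{4.2}$$
*and the Graph rule comes arbitrarily close to this exponent.*

Thus correlation has no first-order cost when $\rho\le1/2$. For larger $\rho$ it has a cost exactly when $1/(2\rho)<r<1/\{2(1-\rho)\}$. In that range, adjacent coefficients of opposite sign form a hardest configuration.

## 5. Discussion

We have determined the number of perturbations needed to include the true model up to a factor $p^{o(k)}$. This was done in the worst case under a restricted eigenvalue condition, and for each design with bounded sparse eigenvalues.

The results are first-order and are informative when $k\le p^a$ for some $a<1$. When all coefficients are large, the exact recovery results of [14, 16] are more precise. The constants have not been optimized, and we make no claim about performance at moderate $p$. The upper bounds concern PRA, not PLA itself.

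One computational case remains open. When $k$ is comparable to $q$, $c$ is fixed and (3.6) fails, we attain the optimal number of models only with the Exhaustive rule, whose individual perturbations are expensive.

## Appendix A: Proof

Write $Q$ for probability over one perturbation given the data, and $Q(S)$ for the probability that it records $S$. From now on, tildes refer to projection with the deterministic set $T$. Thus $\tilde y$ is $\tilde X\theta_A$ plus an orthogonal projection of $\varepsilon$. We begin with three lemmas.

**Lemma 1.** *Let $\gamma=2/(c\sqrt q)$. For every $v$,*
$$\|Xv\|^2\ge\kappa^2\|v\|^2-\gamma^2\|v_{S^c}\|_1^2. \tag{A.1}$$
*If $v_T=0$, then $\kappa\|v\|\le\|\tilde Xv\|+\gamma\|v\|_1$. If in addition $\|v_{S^c}\|_1\le\|v_A\|_1$, then $\kappa\|v\|\le\|\tilde Xv\|$.*

*Proof.* For (A.1) we may assume that $v$ lies outside the cone in (2.2). Let $w$ be supported on $S$, with independent symmetric entries $\pm2\|v_{S^c}\|_1/(cq)$. Then
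$$\|(v+w)_S\|_1\ge\|w\|_1-\|v_S\|_1\ge\|v_{S^c}\|_1/c,$$
so $v+w$ lies in the cone. Taking expectations gives
$$\|Xv\|^2+\gamma^2\|v_{S^c}\|_1^2=\mathbb E\|X(v+w)\|^2\ge\kappa^2\,\mathbb E\|v+w\|^2\ge\kappa^2\|v\|^2.$$
If $v_T=0$, then $\tilde Xv=X(v+u)$ for some $u$ supported on $T$, and $\|v+u\|\ge\|v\|$. Applying (A.1) and (2.2) to $v+u$ gives the other two claims. □

The next lemma adapts the contraction argument of [16].

**Lemma 2.** *If $t\ge256\,\kappa^{-3}\delta^{-1/2}$, then with probability at least $1-1/p$,*
$$Q(\hat T=T)\ge16^{-k}p^{-\delta k}.$$

*Proof.* Let $\theta^*$ be the least squares estimator on $S$. A union bound over $p$ Gaussian variables shows that, with probability at least $1-1/p$,
$$\|X'(y-X\theta^*)\|_\infty\le2\sqrt\ell,\qquad\|\theta^*-\theta\|_\infty\le2\sqrt\ell/\kappa\le t\sqrt\ell/4.$$
Work on this event. Put $E_i=U_i\triangle S$ and $D_i=\{j:|\hat\theta_j^{(i)}-\theta_j|\ge t\sqrt\ell/2\}$. For $i\ge1$, any element of $E_i\cup V_i$ outside $D_i$ is counted in (2.3). Hence
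$$|E_i|,\ |V_i|\le k+|D_i|. \tag{A.2}$$

Let $h=\hat\theta^{(i+1)}-\theta^*$. Compare the objective at $\hat\theta^{(i+1)}$ and at $\theta^*$, using that $X'(y-X\theta^*)$ vanishes on $S$. This gives
$$\|Xh\|^2+4\sqrt\ell\,\|h_{S^c}\|_1\le8\sqrt\ell\,\|h_{E_i}\|_1\le8\sqrt{\ell|E_i|}\,\|h\|.$$
If $i=0$, then $E_0=S$ and $h$ lies in the cone. If $|E_i|\le\kappa^2q/8$, then $\gamma^2\|h_{S^c}\|_1^2\le\kappa^2\|h\|^2/2$, and (A.1) applies. In both cases $\|Xh\|^2\ge\kappa^2\|h\|^2/2$, so $\|h\|^2\le256\,\ell|E_i|/\kappa^4$. Since $|h_j|\ge t\sqrt\ell/4$ on $D_{i+1}$, in both cases
$$|D_{i+1}|\le\omega|E_i|,\qquad\omega=\delta\kappa^2/16.$$

If $k\ge\kappa^2q/16$, then $|D_1|\le\omega q\le\delta k$. Otherwise, induction with (A.2) gives $|D_i|\le\kappa^2q/16$ and $|D_{i+1}|\le\omega(k+|D_i|)$ for $i\ge1$. In that case
$$|D_I|\le2\omega k+\omega^Iq\le3\omega k\le\delta k.$$

So some $i\in\{1,I\}$ has $|D_i|\le\delta k$ and $|V_i|\le2k$. For this $i$, the set $U_i\cup(V_i\cap T)$ differs from $T$ only within $D_i$. The perturbation chooses this $i$, the subset $V_i\cap T$ and the required reversals with probability at least $\frac12\,4^{-k}(k+1)^{-1}p^{-\delta k}$. □

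The last lemma is the classical change of measure for list decoding; compare [12].

**Lemma 3.** *Suppose $b_1,\dots,b_M$ have distinct supports and $\|Xb_i-y_0\|\le r_0$ for some $y_0$ and all $i$. For any procedure with $|\mathcal L|\le H$ and any $z\ge0$,*
$$\min_i{\Pr}_{b_i}\big(\operatorname{supp}(b_i)\in\mathcal L\big)\le\Phi^c(z)+\frac HMe^{r_0^2/2+r_0z}.$$
*In particular, if the minimum is at least $1/2$, then $\log H\ge\log(M/3)-r_0^2/2-r_0$.*

*Proof.* Let $P_0=N(y_0,I_n)$. Under $b_i$, the log likelihood ratio against $P_0$ exceeds $r_0^2/2+r_0z$ with probability at most $\Phi^c(z)$. The $i$th inclusion probability is therefore at most
$$\Phi^c(z)+e^{r_0^2/2+r_0z}P_0\big(\operatorname{supp}(b_i)\in\mathcal L\big).$$
The probabilities under $P_0$ sum to at most $H$. Average over $i$, and take $z=1$ for the last claim. □

### Proof of Theorem 1

The perturbations are independent given the data. By Lemma 2, it suffices to show that, with probability at least $1-\alpha$,
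$$Q(\hat A=A\mid\hat T=T)\ge e^{-\mathcal E(\kappa)-C_0R}. \tag{A.3}$$
If $A=\emptyset$, this follows from the draw $s=0$. Otherwise put
$$\vartheta_j=\min(\kappa|\theta_j|,\sqrt{2L}),\qquad f_j=L-\vartheta_j^2/2\in[0,L],$$
so that $\mathcal E(\kappa)=\sum_{j\in A}f_j$. We use the elementary bounds
$$\binom pi\le e^{iL}\frac{k^i}{i!},\qquad e^{-(a-z)_+^2/2}\le e^{-a^2/2+az}\quad(a,z\ge0). \tag{A.4}$$

**Step 1: The Exhaustive rule.**

Round each $\theta_j$, $j\in A$, independently and without bias to an adjacent point of $\mathbb Z+\frac12$. The rounded vector $\bar\theta$ satisfies $\mathbb E\|\tilde X(\theta_A-\bar\theta)\|^2\le k$. Fix a rounding for which $e=\tilde X(\theta_A-\bar\theta)$ has norm at most $\sqrt k$. The support of $\bar\theta$ is $A$, and the rule draws its values with probability at least $(k+1)^{-1}|\Gamma|^{-k}$. We bound the rank of $\bar\theta$ given this draw.

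For $B\subset A$, let $u_B$ be the point of least norm in the compact convex set
$$\mathcal K_B=\{\tilde X(b-\bar\theta):\ \|b\|_1\le\|\bar\theta\|_1,\ b_B=0\}.$$
Each such $b-\bar\theta$ satisfies the last condition of Lemma 1. Hence
$$\|u_B\|\ge\kappa\|\bar\theta_B\|\ge\|\vartheta_B\|-\sqrt x.$$
Let $\Omega$ be the event that $\varepsilon'u_B\le\sqrt{2x}\,\|u_B\|$ for all $B\subset A$. Then $\Pr(\Omega^c)\le2^{k-1}e^{-x}\le\alpha/2$.

Take a candidate $b$ and put $B=A\setminus\operatorname{supp}(b)$. Since $\|b\|_1=\|\bar\theta\|_1$, the vector $\tilde X(b-\bar\theta)$ lies in $\mathcal K_B$. Write it as $u_B+w$. The projection property gives $u_B'w\ge0$. If $b$ fits at least as well as $\bar\theta$, then
$$2(\varepsilon+e)'(u_B+w)\ge\|u_B+w\|^2\ge\|u_B\|^2+\|w\|^2.$$
Suppose $\|\vartheta_B\|>8\sqrt x$. On $\Omega$ we have $(\varepsilon+e)'u_B\le3\sqrt x\,\|u_B\|$, so the last display implies
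$$2(\varepsilon+e)'w\ge\|w\|^2+(\|u_B\|-6\sqrt x)^2.$$
This forces $w\ne0$ and
$$\varepsilon'w/\|w\|\ge\|u_B\|-7\sqrt x\ge\|\vartheta_B\|-8\sqrt x.$$
The vector $w$ is deterministic. By (A.4), the probability that $\Omega$ occurs and $b$ fits at least as well as $\bar\theta$ is at most
$$\exp\big(-\|\vartheta_B\|^2/2+8\sqrt{2k\ell x}\big).$$
This bound is trivially true when $\|\vartheta_B\|\le8\sqrt x$.

Each $B$ arises from at most $\binom p{|B|}|\Gamma|^k\le\exp(|B|L+k)|\Gamma|^k$ candidates. Sum over $B$ and apply Markov's inequality. With probability at least $1-\alpha$, the rank of $\bar\theta$ is at most
$$\frac2\alpha\,(2|\Gamma|)^k\exp\big(k+\mathcal E(\kappa)+8\sqrt{2k\ell x}\big).$$
There are at most $(p|\Gamma|)^k$ candidates. Also $|\Gamma|\le3t\ell$ and $\sqrt{k\ell x}\le\delta k\ell+x/\delta$. Thus (3.2) gives (A.3).

**Step 2: The block statistics.**

Condition (3.4) gives $\gamma/\kappa\le\delta^{3/2}/(t\sqrt k)\le\mu$. By Lemma 1,
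$$\|v\|\le\kappa^{-1}\|\tilde Xv\|+\mu\|v\|_1\qquad\text{for all }v\in\mathbb R^{T^c}.$$
The right side is the support function of the compact convex set $\{\tilde X'u+w:\|u\|\le1/\kappa,\ \|w\|_\infty\le\mu\}$. This set therefore contains the unit ball. Hence every program is feasible and $\|u_a\|\le1/\kappa$.

Since $\|\theta_A\|_1\le kt\sqrt\ell$,
$$\Big|u_a'\tilde X\theta_A-\frac{a'\theta_A}{\|a\|}\Big|\le\delta\sqrt{m\ell}.$$
Each $z_a$ is Gaussian with variance at most one. If $a$ vanishes on $A$, then $\mathbb Ez_a\le\zeta$. If $a=\operatorname{sign}(\theta_B)$ with $B\subset A$, then
$$\mathbb Ez_a\ge\sqrt{|B|}\min_{j\in B}\vartheta_j-\delta\sqrt{m\ell}.$$
By a union bound, with probability at least $1-\alpha/2$ none of the latter statistics falls more than $\sqrt{2x}$ below its mean. On this event,
$$\psi(\operatorname{sign}(\theta_B))\ge\min_{j\in B}\vartheta_j\qquad\text{for all }B\subset A\text{ with }|B|=m. \tag{A.5}$$

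**Step 3: The Block rule.**

Fix $\vartheta\in[0,\sqrt{2L}]$. A vector $a$ with $\psi(a)\ge\vartheta$ has one of at most $3^k$ restrictions to $A$. If its restriction $a_{A^c}$ has $i\ge1$ nonzero entries, then $z_{a_{A^c}}\ge\sqrt i\,\vartheta-\zeta$. By (A.4), the expected number of such vectors is at most
$$3^k\sum_{i=0}^m\binom pi2^ie^{-(\sqrt i\vartheta-2\zeta)_+^2/2}\le3^k\exp\big\{2k+m(L-\vartheta^2/2)+2\zeta\sqrt{2m\ell}\big\}. \tag{A.6}$$

Order $A$ by decreasing $f_j$ and form $N=\lfloor|A|/m\rfloor$ consecutive blocks of size $m$. Then $Nm\le k$ and $N\le1/\delta$. At most $m-1\le\delta k$ features remain, and the rule guesses them with probability at least $p^{-\delta k}$. Telescoping over the blocks gives
$$\sum_{\text{blocks }B}m\max_{j\in B}f_j\le\mathcal E(\kappa)+(m-1)L\le\mathcal E(\kappa)+\delta k\ell.$$

For each block, apply (A.6) with $\vartheta=\min_{j\in B}\vartheta_j$, and then Markov's inequality with factor $2k/\alpha$. Combine this with (A.5). With probability at least $1-\alpha$, the logarithms of the ranks of the true signed blocks sum to at most
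$$\mathcal E(\kappa)+\delta k\ell+C_0N\big(x+\zeta\sqrt{m\ell}\big)\le\mathcal E(\kappa)+C_0R.$$
Here we used $\sqrt{xm\ell}\le\delta m\ell+x/\delta$.

There are at most $(2p)^m\le(2p)^{1+\delta k}$ sign vectors with $1\le\|a\|_0\le m$, which bounds the number of programs. The normalizing factors in (3.2) contribute at most
$$N\log(1+m\log2p)\le k\log(1+\log2p)\le C_0R.$$
The draw $s=|A|$ has probability $1/(k+1)$, and (A.3) follows. □

### Proof of Theorem 2

Let $X_0$ be the centre of a ball of radius $\nu$ containing the columns. Put $B=\{j\in A:\nu^2\theta_j^2<2L\}$ and $V=\nu^2\|\theta_B\|^2$. Then $V\le2k\ell$ and $\mathcal E(\nu)=|B|L-V/2$.

For a uniform injection $\iota:B\to B\cup S^c$ and independent symmetric signs $\xi_j$,
$$\mathbb E\Big\|\sum_{j\in B}\xi_j\theta_j(X_{\iota(j)}-X_0)\Big\|^2\le V.$$
Fix signs for which the expectation over $\iota$ is at most $V$. By Markov's inequality, at least a fraction $1/(V+1)$ of the injections make the squared norm at most $V+1$.

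For each such injection, place $\xi_j\theta_j$ at position $\iota(j)$ for $j\in B$, and leave the coefficients on $S\setminus B$ unchanged. The resulting means lie within $\sqrt{V+1}$ of the common point $X\theta_{S\setminus B}+X_0\sum_{j\in B}\xi_j\theta_j$. Every image set arises from equally many injections, so the number of distinct supports is at least
$$\frac1{V+1}\binom{p-q+|B|}{|B|}\ge\frac{2^{-k}e^{|B|L}}{V+1}.$$
Apply Lemma 3 with $z=\sqrt{2\log(1/\alpha)}$. The terms $k\log2$, $\log(V+1)$ and $z\sqrt{V+1}$ are each at most $C_0R$, which gives (3.5). □

### Proof of Theorem 3

In this proof, constants in $O(\cdot)$ depend only on $\delta,t,\phi$. Put $\bar\theta_j=\operatorname{sign}(\theta_j)(\lfloor|\theta_j|\rfloor+\frac12)$ for $j\in A$, and $\bar\theta_j=0$ otherwise. The nonzero entries of $\bar\theta$ lie in $\Gamma$, whose elements have magnitude at most $2t\sqrt\ell$.

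**Step 1: Consequences of the sparse eigenvalue bound.**

Projection preserves (3.6). So for $|J|\le Kk$ and $\|v\|_0\le k$,
$$\|(Gv)_J\|\le\phi\|v\|,\qquad\sum_{j\in J}\sum_iG_{ji}^2v_i^2\le\phi^2\|v\|^2. \tag{A.7}$$
The second bound follows by applying the first to coordinate vectors. By the choice of $K$, each of the following holds, since a subset of exactly the excluded size would contradict (A.7).

- Every vertex has fewer than $K$ neighbours.
- The set $J_0=\{j:|(G\theta_A)_j|>\delta\sqrt\ell/t\}$ has fewer than $Kk$ elements.
- For any probe, fewer than $Kk$ features have $\chi_j\ge\chi_*:=\delta^5\ell/(8t^2)$.

A connected set $C$ can be traversed from any of its vertices in $2(|C|-1)$ steps. Hence each feature lies in the support of at most $\Delta$ patterns, where $\log\Delta=O(\log\ell)$. The logarithm of the number of types is also $O(\log\ell)$. These two bounds hold for every $\hat T$, which proves the claim on running time. Moreover, if $|C|\le k$, a walk in (b) started in $C$ visits exactly $C$ with probability at least $(2K)^{-2|C|}$.

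Split $A$ into the connected components of its induced subgraph. Call a component $C$ *large* if $|C|>1/\delta$; there are at most $\delta k$ of these. Call any other component *quiet* if
$$|(G\bar\theta_{A\setminus C})_j|\le\delta\sqrt\ell/t\qquad\text{for all }j\in C, \tag{A.8}$$
and *exposed* otherwise.

**Step 2: A small probe locates most exposed components.**

This step is in the spirit of exhaustive sampling [1]. Let $v_i=\xi_i\bar\theta_i$, with independent Bernoulli$(\delta)$ variables $\xi_i$. For an exposed component $C$, fix $j\in C$ violating (A.8). Put $g_i=G_{ji}\bar\theta_i/\sqrt\ell$ for $i\in A\setminus C$, and $V=\sum g_i^2$. Then
$$|g_i|\le\frac{\delta^3}{4t},\qquad\Big|\sum g_i\Big|>\frac\delta t.$$

If $V\le\delta^4/(4t^2)$, Chebyshev's inequality gives
$$\Pr\Big(\Big|\sum\xi_ig_i\Big|<\frac{\delta^2}{2t}\Big)\le\frac{4t^2V}{\delta^3}\le\delta.$$
If $V>\delta^4/(4t^2)$, it gives
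$$\Pr\Big(\sum\xi_ig_i^2<\frac{\delta V}2\Big)\le\frac{4\max_ig_i^2}{\delta V}\le\delta.$$
Also $\Pr(v_C\ne0)\le\delta|C|$. In either case, therefore, $\chi_j\ge\chi_*$ except with probability $2\delta|C|$. Call $C$ *missed* if $\chi_j<\chi_*$.

The sum of $\|v\|_0$ and the number of missed components has expectation at most $3\delta k$. Fix a probe for which this sum is at most $3\delta k$. The rule draws it with probability at least $(k+1)^{-1}(p|\Gamma|)^{-\|v\|_0}$.

Given this probe, let $P_C$ be the probability that one piece equals $C$. An exposed component that is not missed contains a feature of rank at most $Kk$, and every feature has rank at most $p$. Option (b) and (3.2) yield
$$-\log(kP_C)\le\begin{cases}O(|C|\log\ell),&C\text{ exposed and not missed},\\ \ell+O(|C|\log\ell),&C\text{ missed or large}.\end{cases} \tag{A.9}$$

**Step 3: Quiet components.**

For a quiet $C$, put $a=\bar\theta_C$ and $e_C=\|\tilde Xa\|=O(\sqrt\ell)$. Let $N_C$ be the number of patterns with the type of $a$, and define
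$$f_C=\big(\log(N_C/k)-e_C^2/2\big)_+,\qquad\mathcal F=\sum_{C\text{ quiet}}f_C.$$
By (A.8),
$$\log W_a\ge e_C^2/2-2\delta|C|\ell-r_C,\qquad r_C=|a'G(\theta_A-\bar\theta)|+|a'\tilde X'\varepsilon|.$$
By (A.7) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_Cr_C\le\phi\|\bar\theta\|\,\|\theta_A-\bar\theta\|+\|\bar\theta\|_1=O(k\sqrt\ell).$$

At most $Kk\Delta$ patterns meet $J_0$. Any other pattern $b$ with the type of $a$ satisfies $\mathbb EW_b=\exp(b'G\theta_A)\le e^{2\delta|C|\ell}$. Write the sum of these $W_b$ as $Z_CN_Ce^{2\delta|C|\ell}$, so that $\mathbb EZ_C\le1$. The rank of $a$ within its type is at most $Kk\Delta+Z_CN_Ce^{2\delta|C|\ell}/W_a$. Option (a) therefore gives
$$-\log(kP_C)\le f_C+4\delta|C|\ell+r_C+\log(K\Delta+Z_C)+O(\log\ell). \tag{A.10}$$
The nonnegative sum $\sum_C\{r_C+\log(K\Delta+Z_C)\}$ has expectation $O(k\sqrt\ell)$. It is thus at most $\delta k\ell$ with probability $1-O(\ell^{-1/2})$.

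Let $N$ be the number of components of $A$. The rule draws this $N$ with probability $1/(k+1)$. Its pieces are then the components, in some order, with probability
$$N!\prod_CP_C\ge e^{-k}\prod_C(kP_C).$$
Combine this with Lemma 2, the probability of the probe, (A.9) and (A.10). For large $p$, with probability at least $1-\alpha$,
$$-\log Q(S)\le\mathcal F+10\delta k\ell+O(k\log\ell). \tag{A.11}$$

**Step 4: A matching lower bound on $H^*$.**

Let $\mathcal C$ be the family of quiet components with $f_C>\log(2\Delta)$. Each of them has $N_C>2k\Delta$. Remove these components from $A$. Then replace each in turn by a pattern of its type whose support avoids the remaining weak features and the earlier replacements. At most $k$ features must be avoided, so there are at least $N_C-k\Delta\ge N_C/2$ choices.

A given union of supports arises from at most $(k\Delta)^{|\mathcal C|}$ sequences of choices. The number $M$ of distinct unions therefore satisfies
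$$M\ge\prod_{C\in\mathcal C}\frac{N_C}{2k\Delta}.$$

Keep one sequence for each union. In each of its patterns, restore the unrounded magnitudes of $\theta_C$. This gives vectors $b^C$ with $\|\tilde Xb^C\|\le e_C+1+1/\delta$. By averaging over signs, we can choose $b^\circ=\sum_{C\in\mathcal C}\pm b^C$ with
$$\|\tilde Xb^\circ\|^2\le\sum_{C\in\mathcal C}e_C^2+O(k\sqrt\ell).$$

Choose $u$ supported on $T$ with $X(b^\circ+u)=\tilde Xb^\circ$. Add to $b^\circ+u$ the weak coefficients that were not removed, and a vector supported on $T$ that is common to all $M$ constructions. If the entries of this common vector are large enough, all $M$ resulting vectors belong to $\Theta$. Their supports are distinct, and their means differ from a common point by $\tilde Xb^\circ$. Lemma 3 gives
$$\log H^*\ge\sum_{C\in\mathcal C}f_C-O(k\sqrt\ell)\ge\mathcal F-O(k\sqrt\ell).$$
Together with (A.11), this proves (3.7) for large $p$.

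Finally, $N_C\le p\Delta$ and $\big|e_C-\|\tilde X\theta_C\|\big|\le1/\delta$, so
$$f_C\le\big(L-\|\tilde X\theta_C\|^2/2\big)_++O(\sqrt\ell).$$
Inserting this in (A.11) proves the last assertion of the theorem. The inequality in (3.8) follows from $\|\tilde X\theta_C\|\ge\kappa\|\theta_C\|$, which holds by Lemma 1. □

### Proof of Corollary 1

(i) Let $\delta,\alpha\to0$ slowly and take $t=512\,\kappa_*^{-3}\delta^{-1/2}$. Then (2.3) and the condition on $t$ eventually hold, $R=o(k\ell)$, and $\mathcal E(\kappa_*)=\mathcal E_*$. Moreover,
$$\mathcal E(\kappa)\le\mathcal E_*+kL(1-\kappa^2/\kappa_*^2)_+=\mathcal E_*+o(k\ell).$$
Apply Theorem 1.

(ii) We first recall a standard bound. Suppose $a_-\|v\|\le\|Fv\|\le a_+\|v\|$ whenever $\|v\|_0\le Kq$. Sort a vector in the cone of (2.2) by magnitude and split it into blocks of size $Kq$. The norms of all blocks after the first sum to at most $\|v\|_1/\sqrt{Kq}\le(1+c)\|v\|/\sqrt K$. Hence, on the cone,
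$$\|Fv\|\ge\big\{a_--(a_-+a_+)(1+c)/\sqrt K\big\}\|v\|. \tag{A.12}$$

Let $F$ be an $(n-1)\times p$ matrix with independent symmetric entries $\pm(n-1)^{-1/2}$. By Theorem 5.2 of [2], if $q\log p=o(n)$, then for any fixed $K$ and $\epsilon\in(0,1)$ it satisfies the sparse bounds with $a_\pm=1\pm\epsilon$ with probability tending to one. We can therefore fix matrices $F$ for which $a_\pm\to1$ along some $K\to\infty$. Take $c=K^{1/4}$ and
$$X=\begin{pmatrix}\kappa_*F\\ \sqrt{1-\kappa_*^2}\ \mathbf 1'\end{pmatrix}.$$
The columns have unit norm, and $\nu\le\kappa_*$. By (A.12), $\kappa(S',c)\ge\kappa_*-o(1)$ for all $|S'|=q$. Since $\mathcal E(\nu)\ge\mathcal E_*$, Theorem 2 completes the proof. □

### Proof of Corollary 2

The eigenvalues of $\Sigma$ lie between $(1-\rho)/(1+\rho)$ and its reciprocal. By (4.1) and (A.12), Theorem 3 applies throughout $\Theta$, with $T=\emptyset$, for any fixed $\delta$ and a large fixed $t$.

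Cut each gap between consecutive indices independently with probability $1-\rho$. Then $v'\Sigma v$ is the expected sum of the squared totals of $v$ over the resulting intervals. Let $v\in\{0,\pm1\}^p$ be nonzero. If $\sum_jv_j\ne0$, this sum of squares is always at least 1. If $\sum_jv_j=0$, it is at least 2 whenever the gap after the first nonzero entry is cut. Thus
$$v'\Sigma v\ge\min\{1,\ 2(1-\rho)\}.$$

In (3.8), a singleton contributes $L\{(1-r)_++o(1)\}$. A set with two or more elements contributes at most $L[\max\{1-r,\ 1-2(1-\rho)r,\ 0\}+o(1)]$. Summing over a partition and letting $\delta\to0$ proves the upper bound in (4.2) and the claim about the Graph rule.

Theorem 2 with $\nu\le1$ gives the lower bound $1-r$. For the remaining lower bound, choose any $q/2$ of the pairs $\{2i-1,2i\}$, and give the two coefficients in each pair opposite signs. By averaging over the orientations of the pairs, some such vector $b$ satisfies
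$$\|Xb\|^2\le(1+o(1))\,2q(1-\rho)rL.$$
There are $\binom{\lfloor p/2\rfloor}{q/2}\ge\exp\{q(L-\log2)/2\}$ such supports. Lemma 3 with $y_0=0$ gives
$$\log H^*\ge qL\big\{\tfrac12-(1-\rho)r-o(1)\big\}.\qquad\square$$
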